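# Does Coercivity Survive the Flow? Learning Interaction Kernels from Deterministic Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can the pair force in a deterministic particle system be recovered stably from the sums of forces seen along its trajectories? The standard learning guarantees assume so, in the form of a *coercivity condition*. Lu, Zhong, Tang and Maggioni proved the condition for Gaussian data observed at time zero. On the evidence of experiments with Gaussian and uniform initial laws and many observation times, they conjectured that it holds far more widely, though not always. We prove both halves of this conjecture. For every Lipschitz force, coercivity holds on the whole space of square-integrable kernels for a class of initial laws that includes the Gaussian and uniform ones. The constant does not depend on the number of observation times, and the result extends to several species. On the other hand, for a suitable smooth force, coercivity fails for independent particles drawn from a Baire-generic density. For Gaussian data and smooth finite-range forces, we also show that the best constant has exact order $1/N$, where $N$ is the number of particles.

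## I. Introduction

Trajectories of interacting agents reveal the total force on each agent, whereas the object to be learned is the force between two of them. A regression can fit the totals and still miss the pair force, because its errors on different pairs may cancel. The coercivity condition [1]–[3] rules out such cancellation. It is the hypothesis under which least squares has been shown to learn the interaction kernel at a one-dimensional nonparametric rate [2], [3].

For finite deterministic systems, earlier proofs of the condition concern the initial time, before any interaction has taken place [2]–[5]. The authors of [2, Sec. 3.2] report that it holds numerically "for various initial distributions including Gaussian and uniform distributions" and for many observation times. They continue: "We conjecture that the coercivity condition holds true in much greater generality (but not always!)." The obstacle, noted again in [5], is that a nonlinear flow destroys the structure used at time zero. The particles become dependent, and a product support is bent into a curved region. There is no noise to smooth the resulting law.

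We restore independence locally. Each particle is displaced at random, on a scale that shrinks near the edge of the support and in the tails. This changes the law by a bounded factor and makes the pair forces conditionally independent. A weighted Poincaré inequality then turns the local estimate into a global one. The properties needed for both steps are preserved by Lipschitz flows.

The paper establishes four results.

- Independence and full support of the initial positions do not imply coercivity. It can fail for a generic density, in every dimension and for every $N\ge3$ (Proposition 4).
- Coercivity holds at every time, for every Lipschitz force and every exchangeable initial law that is *regular* in the sense of Definition 5. Gaussian and uniform laws are regular. In the uniform case the constant is at least of order $N^{-3}$ when the force has a Lipschitz gradient (Theorem 10).
- In dimension $d\ge2$, exchangeability is unnecessary and every pair may have its own kernel (Theorem 10).
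- For Gaussian data the best constant has order $1/N$ when the force is in $C_c^3$ (Theorem 13). On finite-dimensional spaces of continuous finite-range kernels it is bounded below independently of $N$ (Corollary 14).

## II. The Particle Model

Consider $N\ge2$ particles in $\mathbb R^d$ and put $n=Nd$. For $x=(x_1,\dots,x_N)$, write $|x|$ for the Euclidean norm and $\|x\|=\max_i|x_i|$. The dynamics are

$$
\dot X_i=b_i(X)=\frac1N\sum_{j\ne i}K^*(X_j-X_i),\qquad X(0)\sim\mu_0. \tag{1}
$$

A force $K:\mathbb R^d\to\mathbb R^d$ is *radial* if $K(z)=\varphi(|z|)z$ for a kernel $\varphi$. Radial forces are odd. We assume that $K^*$ is radial and Lipschitz, which covers the compactly supported Lipschitz kernels called admissible in [3].

The field $b$ is then Lipschitz in both norms, with constant $\lambda=2\operatorname{Lip}K^*$. For $0\le t\le T$, the flow $\Psi_t$ and its inverse are Lipschitz in both norms with constant $\Lambda=e^{\lambda T}$.

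For a trial force $K$, define

$$
\mathcal E_t(K)=\frac1N\sum_i\mathbb E\Big|\frac1N\sum_{j\ne i}K(X_j(t)-X_i(t))\Big|^2,
$$

$$
\mathcal N_t(K)=\frac1{N(N-1)}\sum_{i\ne j}\mathbb E\,|K(X_j(t)-X_i(t))|^2 .
$$

For an estimate $\hat K$, the velocity prediction error is $\mathcal E_t(\hat K-K^*)$ and the error in the pair force is $\mathcal N_t(\hat K-K^*)$.

**Definition 1** (Coercivity [2], [3]). Fix observation times $0=t_1<\dots<t_L=T$. The system is *coercive* on a set $\mathcal H$ of forces, with constant $c>0$, if

$$
\sum_l\mathcal E_{t_l}(K)\ge c\sum_l\mathcal N_{t_l}(K)\qquad\text{for all }K\in\mathcal H .
$$

We write $c_*\ge0$ for the best constant over all radial $K$ with $\sum_l\mathcal N_{t_l}(K)<\infty$.

In the notation of [2], $L^{-1}\sum_l\mathcal N_{t_l}(K)$ is the squared $L^2(\rho_T^L)$ norm of $r\mapsto\varphi(r)r$. Our positive results hold at each $t\in[0,T]$ with a common constant. They therefore apply to any observation times, and to continuous observation.

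For a random vector, $\operatorname{Var}\xi=\inf_a\mathbb E|\xi-a|^2$. In particular, if two laws satisfy $P\le CQ$, then $\operatorname{Var}_P\le C\operatorname{Var}_Q$.

## III. Time Zero and the Best Possible Constant

Two elementary bounds set the scale of the problem. The first is the familiar time-zero computation; compare [3], [9].

**Lemma 2** (Independent particles). *If the $X_i(0)$ are i.i.d., then $\mathcal E_0(K)\ge\frac{N-1}{N^2}\mathcal N_0(K)$.*

*Proof.* Given $X_1$, the vectors $\xi_j=K(X_j-X_1)$ are i.i.d. Each cross term therefore equals $\mathbb E|\mathbb E[\xi_2\mid X_1]|^2\ge0$. ∎

**Lemma 3** (Ceiling). *If $\mu_0$ has a density, then $c_*\le\frac{N-1}{N^2}$.*

*Proof.* Take $K(z)=\sin(m|z|)\,z/|z|$ and let $m\to\infty$. Since $X(t)$ has a density, so does the pair of distances from any particle to two others. By the Riemann–Lebesgue lemma, the cross terms tend to $0$ and the diagonal terms tend to $1/2$. ∎

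## IV. Why Independence at Time Zero Fails

One could try to deduce coercivity from Lemma 2 by discarding the later observations on the left side of Definition 1. This loses a factor of $L$, and it gives no control at distances that the flow reaches only later. In fact no argument based on independence alone can succeed.

**Proposition 4** (Generic failure). *Fix $N\ge3$, $d\ge1$ and any $L\ge2$ observation times. There is a radial $K^*\in C_c^\infty$ with the following properties.*

1. *In the space of probability densities $f$ on $\mathbb R^d$ with the $L^1$ metric, those for which $\mu_0=f^{\otimes N}$ gives $c_*=0$ contain a dense $G_\delta$ set. Some of them are positive almost everywhere.*
2. *If $d=1$, there are a smooth compactly supported $f$ and a smooth radial $K$ with $\sum_l\mathcal E_{t_l}(K)=0<\sum_l\mathcal N_{t_l}(K)$.*

*Proof.* Rescale time so that $T=1$. Choose $\theta\in(0,\frac12)$ outside the countable field $\mathbb F=\mathbb Q(t_1,\dots,t_L)$. Write $K_\psi(z)=\psi(|z|)z/|z|$, with $K_\psi(0)=0$. Let $K^*=K_{\psi^*}$, where $\psi^*\in C_c^\infty((1,9))$ equals $-\theta$ on $[2.5,4.5]$ and $-1$ on $[5.5,7.5]$.

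*Step 1: three clusters.* Fix a unit vector $e$ and place $n_1,n_2,n_3$ particles at $0,3e,6e$. Let $m=n_1+n_2+n_3\le N$, and suppose that any other particles stay out of range. The clusters move along $e$ with constant velocities

$$
-\frac{\theta n_2+n_3}{N},\qquad\frac{\theta(n_1-n_3)}N,\qquad\frac{\theta n_2+n_1}N .
$$

Indeed, these velocities give the distances

$$
r_{12}=3+\frac{t(n_3+\theta(m-2n_3))}N,\qquad r_{23}=3+\frac{t(n_1+\theta(m-2n_1))}N,
$$

$$
r_{13}=6+\frac{t(m-n_2+2\theta n_2)}N .
$$

The first two stay in $[3,4]$ and the third stays in $[6,7]$, so (1) holds.

Let $\mathcal R$ be the finite set of these distances, over all counts and all observation times. Each $r\in\mathcal R$ is uniquely $u+\theta v$ with $u,v\in\mathbb F$. Set $\psi_0(r)=N(u-3)$ on $\mathcal R\cap[3,4]$, set $\psi_0(r)=-Nv/2$ on $\mathcal R\cap[6,7]$, and set $\psi_0=0$ elsewhere. Then

$$
\psi_0(r_{12})=tn_3,\qquad\psi_0(r_{23})=tn_1,\qquad\psi_0(r_{13})=-tn_2 .
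$$

The sums of trial forces on a particle in the first, second and third cluster are $e$ times

$$
t(n_2n_3-n_3n_2),\qquad t(-n_1n_3+n_3n_1),\qquad t(-n_2n_1+n_1n_2).
$$

All three vanish. The individual forces do not vanish when $t=1$ and all three clusters are occupied.

For small $\tau>0$, choose a smooth $\psi_\tau$ with $|\psi_\tau|\le N$ that equals $\psi_0(r)$ within distance $\tau$ of each $r\in\mathcal R$ and vanishes at distance $2\tau$ or more from $\mathcal R$. If $d=1$, moving each initial position by less than $\tau/2$ changes neither the velocities nor the trial forces $K_{\psi_\tau}$. Taking for $f$ three narrow smooth bumps proves claim 2.

*Step 2: genericity.* Let $U_k$ be the set of densities for which some bounded continuous radial $K$ satisfies

$$
\sum_l\mathcal E_{t_l}(K)<\frac1k\sum_l\mathcal N_{t_l}(K). \tag{2}
$$

This set is open in $L^1$. To show that it is dense, take a compactly supported density $f$ and $s\in(0,1)$. Let $\nu$ be uniform on a translate of $\{0,3e,6e\}$. Speeds are bounded, so we can choose the translate such that particles drawn from $f$ and from $\nu$ stay more than $9$ apart.

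Draw the particles independently from $(1-s)f+s\nu$. Those drawn from $f$ evolve by their own bi-Lipschitz flow and keep a joint density. Almost surely, none of their mutual distances at an observation time lies in $\mathcal R$. By Step 1, the left side of (2) is zero for $K_{\psi_0}$ and the right side is positive.

By dominated convergence, (2) holds for $K_{\psi_\tau}$ when $\tau$ is small. Both sides are now expectations of bounded continuous functions of $X(0)$. Hence (2) persists when the atoms of $\nu$ are replaced by sufficiently narrow bumps. This gives an element of $U_k$ within $2s$ of $f$.

By Baire's theorem, $\bigcap_kU_k$ is a dense $G_\delta$, and $c_*=0$ on it. The densities whose zero set has standard Gaussian measure below $1/k$ also form an open dense set. Intersecting with these sets completes claim 1. ∎

## V. Coercivity Theory

### A. Regular laws

The counterexamples put mass on tiny, nearly isolated regions. We exclude this by asking for a length scale on which the density is roughly constant and across which the support is well connected.

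**Definition 5** (Regular law). Let $\ell:\mathbb R^n\to[0,\infty)$ be $1$-Lipschitz for $\|\cdot\|$. The law of $Y$ is *$(A,\kappa)$-regular with scale $\ell$* if it has a density $p$ satisfying the following.

- **(R1)** $\{p>0\}=\{\ell>0\}$, and $A^{-1}\le p(y')/p(y)\le A$ whenever $\ell(y)>0$ and $\|y'-y\|\le\ell(y)/2$.
- **(R2)** $\operatorname{Var}u(Y)\le\kappa\,\mathbb E[\ell(Y)^2|\nabla u(Y)|^2]$ for every bounded, locally Lipschitz $u$ on $\{\ell>0\}$.

**Proposition 6** (Gaussian and uniform laws are regular).

1. *Let $D\subset\mathbb R^d$ be open and convex, with $B(z_0,a)\subset D\subset B(z_0,R)$. The uniform law on $D^N$ is $(1,\,64n^2R^2/a^2)$-regular, with a scale $\ell\le a/(4n)$.*
2. *Every nondegenerate Gaussian law on $\mathbb R^n$ is regular.*
3. *The uniform law on a bounded connected Lipschitz domain in $\mathbb R^n$ is regular.*

*A law whose density is within constant factors of a regular density is also regular.*

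*Proof.* For claims 1 and 2 we use a Lyapunov argument of the kind in [13]. We may assume that the right side of (R2) is finite. Suppose that a vector field $W$, a set $B$ and a constant $M$ satisfy

$$
-\operatorname{div}(pW)\ge\big(\tfrac12-M\mathbf 1_B\big)p .
$$

Multiply by $u^2$, integrate by parts, and use $2uW\cdot\nabla u\le\frac14u^2+4|W|^2|\nabla u|^2$. This gives

$$
\mathbb Eu^2\le4M\,\mathbb E[u^2\mathbf 1_B]+16\,\mathbb E[|W|^2|\nabla u|^2]. \tag{3}
$$

In both applications the boundary terms vanish, because $u$ is bounded and $pW$ vanishes at the boundary or decays rapidly. Subtracting a constant, we may take $u$ to have Lebesgue mean zero on $B$.

*Claim 1.* Take $z_0=0$. Let $g(x)=\max_i g_D(x_i)$, where $g_D$ is the Minkowski gauge of $D$. Then $g$ is $1/a$-Lipschitz for $\|\cdot\|$, and $x\cdot\nabla g=g$ almost everywhere. Put

$$
\varepsilon=\frac1{4n},\qquad h=\min\{(1-g)_+,\varepsilon\},\qquad\ell=ah,\qquad W(x)=h(x)x,\qquad B=(1-\varepsilon)D^N .
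$$

Condition (R1) holds with $A=1$. On $B$ we have $-\operatorname{div}W=-\frac14$. On $D^N\setminus B$ we have $-\operatorname{div}W=g-nh\ge\frac12$. So (3) holds with $M=\frac34$.

A convex domain of diameter $\delta$ has Poincaré constant at most $\delta^2/\pi^2$ [12], and this bound passes to products. Hence

$$
\mathbb E[u^2\mathbf 1_B]\le R^2\,\mathbb E[|\nabla u|^2\mathbf 1_B]\le16n^2R^2\,\mathbb E[h^2|\nabla u|^2].
$$

Since $|W|^2\le NR^2h^2$, inequality (3) gives (R2) with $\kappa=(48n^2+16N)R^2/a^2\le64n^2R^2/a^2$.

*Claim 2.* By Lemma 7 below, applied to an affine map, it suffices to treat the standard Gaussian. The scale $\ell(x)=N^{-1/2}(1+|x|)^{-1}$ satisfies (R1) with $A=e$. For $W(x)=x/(1+|x|^2)$,

$$
-\frac{\operatorname{div}(pW)}p\ge\frac{|x|^2-n}{1+|x|^2}\ge\frac12-(n+1)\mathbf 1_B,\qquad B=\{|x|^2<2n+1\}.
$$

We have $|W|\le2\sqrt N\ell$, and both $p$ and $\ell$ are bounded above and below on $B$. The Poincaré inequality on $B$ and (3) give (R2).

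*Claim 3.* Let $\ell$ be the $\|\cdot\|$-distance to the complement of the domain $\Omega$. Then (R1) holds with $A=1$. Condition (R2) is the improved Poincaré inequality

$$
\|u-u_\Omega\|_{L^2(\Omega)}\le C\,\|\operatorname{dist}(\cdot,\Omega^c)\nabla u\|_{L^2(\Omega)},
$$

where $u_\Omega$ is the mean of $u$. It holds on bounded Lipschitz domains [10] and, more generally, on John domains [11].

The last assertion follows from the comparison of variances in Section II. ∎

### B. Transport by the flow

Unlike independence, regularity is preserved by the dynamics.

**Lemma 7** (Transport). *Let $X$ be $(A,\kappa)$-regular with scale $\ell$. Let $\Psi$ be a bijection of $\mathbb R^n$ such that $\Psi$ and $\Psi^{-1}$ are $\Lambda$-Lipschitz in both norms. Then $\Psi(X)$ is $(A\Gamma,\kappa\Lambda^4)$-regular, with $\Gamma=\Lambda^{2n}$.*

*If $\Psi=\Psi_t$ is the flow of (1), $t\le T$, and $\nabla K^*$ is Lipschitz, one may instead take $\Gamma=\exp(CN\sup\ell)$, where $C$ depends only on $K^*$, $d$ and $T$.*

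*Proof.* Use the scale $\ell'=\Lambda^{-1}\ell\circ\Psi^{-1}$, which is $1$-Lipschitz. The new density at $\Psi(x)$ is $p(x)/J(x)$, where the Jacobian $J$ has a version with values in $[\Lambda^{-n},\Lambda^n]$. If $\|\Psi(x')-\Psi(x)\|\le\ell'(\Psi(x))/2$, then $\|x'-x\|\le\ell(x)/2$. This proves (R1). Applying (R2) to $u\circ\Psi$ gives the constant $\kappa\Lambda^4$.

For the last statement, note that

$$
\operatorname{div}b(x)=-\frac1N\sum_{i\ne j}(\operatorname{div}K^*)(x_j-x_i)
$$

is $CN$-Lipschitz for $\|\cdot\|$. So is $\log J=\int_0^t(\operatorname{div}b)\circ\Psi_s\,ds$, with a larger $C$. ∎

### C. Separating the pair forces

The forces on particle 1 all depend on its position, and the other positions are mutually dependent. The next lemma lets us add independent randomness at a bounded cost.

**Lemma 8** (Displacement). *Let $Y$ have an $(A,\kappa)$-regular law $P$ with scale $\ell$. For each $z$ with $\|z\|\le1$, the law $P_z$ of $Y+\frac12\ell(Y)z$ satisfies*

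$$
(2A)^{-1}P\le P_z\le2A\,P .
$$

*Proof.* The map $\Theta(y)=y+\frac12\ell(y)z$ differs from the identity by a contraction, so it is a bi-Lipschitz bijection of $\mathbb R^n$. It fixes $\{\ell=0\}$ pointwise and therefore maps $\{\ell>0\}$ onto itself.

Its derivative is a rank-one perturbation of the identity, with determinant $1+\frac12z\cdot\nabla\ell\in[\frac12,\frac32]$. The density of $P_z$ at $\Theta(y)$ is $p(y)$ divided by this determinant. By (R1), $p(y)$ is within a factor $A$ of $p(\Theta(y))$. ∎

**Proposition 9** (Bounded cancellation). *Let $Y$ be $(A,\kappa)$-regular. Let $K_2,\dots,K_N$ be measurable forces such that $\xi_j=K_j(Y_j-Y_1)$ is square integrable. Then*

$$
\sum_{j\ge2}\operatorname{Var}\xi_j\le4A^2(1+C_d\kappa)\operatorname{Var}\Big(\sum_{j\ge2}\xi_j\Big),
$$

*where $C_d$ depends only on $d$.*

*Proof.* By truncation, we may assume that the $K_j$ are bounded. Fix a smooth $\zeta$ supported in the unit ball of $\mathbb R^d$ with $\int\zeta^2=1$. Let $Z_1=0$, and let $Z_2,\dots,Z_N$ be i.i.d. with density $\zeta^2$ and independent of $Y$. The forces at the displaced configuration $Y+\frac12\ell(Y)Z$ are

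$$
\xi_j'=K_j\big(Y_j-Y_1+\tfrac12\ell(Y)Z_j\big).
$$

They are independent given $Y$. Denote their conditional means and variances by $m_j(Y)$ and $v_j(Y)$. By Lemma 8, averaged over $Z$,

$$
\sum_j\mathbb Ev_j\le\operatorname{Var}\Big(\sum_j\xi_j'\Big)\le2A\operatorname{Var}\Big(\sum_j\xi_j\Big). \tag{4}
$$

We next bound $\nabla m_j$ in terms of $v_j$, as in the Cramér–Rao inequality. The function $M(w,r)=\int K_j(w+rz)\zeta(z)^2dz$ is smooth for $r>0$. Each of its first partial derivatives has the form

$$
-\frac1r\int K_j(w+rz)\,\chi(z)\,dz,
$$

where $\chi$ is a partial derivative of $\zeta^2$ or is $\operatorname{div}(z\zeta^2)$. In either case $\int\chi=0$ and $|\chi|\le C|\zeta|$. Subtracting $M(w,r)$ inside the integral and applying Cauchy–Schwarz gives

$$
r^2|\nabla M(w,r)|^2\le C\operatorname{Var}K_j(w+rZ_j).
$$

Now $m_j(y)=M(y_j-y_1,\ell(y)/2)$, and the inner map is $\frac32$-Lipschitz in the Euclidean norm. Therefore $\ell^2|\nabla m_j|^2\le C_dv_j$ almost everywhere on $\{\ell>0\}$.

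Applying (R2) to each component yields $\operatorname{Var}m_j\le C_d\kappa\,\mathbb Ev_j$. By Lemma 8 again,

$$
\operatorname{Var}\xi_j\le2A\operatorname{Var}\xi_j'=2A(\mathbb Ev_j+\operatorname{Var}m_j)\le2A(1+C_d\kappa)\,\mathbb Ev_j .
$$

Sum over $j$ and use (4). ∎

### D. The main theorem

The argument so far uses little about the dynamics, so we state the result for a general field.

**Theorem 10** (Coercivity along deterministic flows). *Let $\dot X=b(X)$, where $b$ is $\lambda$-Lipschitz in both norms, and let $\mu_0$ be $(A,\kappa)$-regular. Put $\Lambda=e^{\lambda T}$ and take $\Gamma$ from Lemma 7.*

1. *Suppose that $\mu_0$ is exchangeable and that $b$ commutes with permutations of the particles, as in (1). For all $t\in[0,T]$ and all odd $K$ with $\mathcal N_t(K)<\infty$,*
$$
\mathcal E_t(K)\ge\frac{N-1}{N^2}\cdot\frac{\mathcal N_t(K)}{4A^2\Gamma^2(1+C_d\kappa\Lambda^4)} .
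$$
*In particular, $c_*$ has a positive lower bound that does not depend on the observation times in $[0,T]$.*

2. *For system (1), suppose that $\nabla K^*$ is Lipschitz and that the $X_i(0)$ are i.i.d. uniform on a bounded open convex set $D$. Then $\mathcal E_t(K)\ge c_0N^{-3}\mathcal N_t(K)$ for the same $t$ and $K$, with $c_0=c_0(K^*,D,T)>0$.*

3. *Suppose that $d\ge2$, with no symmetry assumption on $b$ or $\mu_0$. There is $c>0$ such that*
$$
\mathbb E\Big|\sum_{j\ne i}K_{ij}(X_j(t)-X_i(t))\Big|^2\ge c\sum_{j\ne i}\mathbb E|K_{ij}(X_j(t)-X_i(t))|^2
$$
*for all $t\in[0,T]$, all $i$, and all radial forces $K_{ij}$ for which the right side is finite.*

*Proof.* By Lemma 7, $X(t)$ is $(A\Gamma,\kappa\Lambda^4)$-regular. Proposition 9 therefore applies to it, with any particle in the role of particle 1.

*Step 1.* In claim 1, $X(t)$ is exchangeable, so $X_j-X_1$ has a symmetric law. Since $K$ is odd, each $K(X_j-X_1)$ has mean zero and variance $\mathcal N_t(K)$. Their sum has variance $N^2\mathcal E_t(K)$. Proposition 9 gives claim 1.

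*Step 2.* In claim 2, Proposition 6 gives $A=1$, $\kappa=O(N^2)$ and $\sup\ell=O(1/N)$. The constant $\Lambda$ does not depend on $N$, and Lemma 7 gives $\Gamma=O(1)$. Substituting in claim 1 gives claim 2.

*Step 3.* For claim 3 it remains to bound the mean $m$ of $\xi=K_{ij}(X_j(t)-X_i(t))$ by its variance. Let $\Pi_t$ be the projection onto the orthogonal complement of $X_j(t)-X_i(t)$. Radiality gives $\Pi_t\xi=0$, so

$$
\operatorname{Var}\xi\ge\mathbb E|\Pi_t(\xi-m)|^2=m^\top(\mathbb E\Pi_t)\,m .
$$

The difference $X_j(t)-X_i(t)$ has a density and $d\ge2$, so $\mathbb E\Pi_t$ is positive definite. It is continuous in $t$ by dominated convergence. Its least eigenvalue is therefore at least some $\epsilon>0$, for all $t\le T$ and all pairs. Hence $\mathbb E|\xi|^2\le(1+\epsilon^{-1})\operatorname{Var}\xi$, and Proposition 9 gives claim 3. ∎

*Consequences for learning.* For exchangeable Gaussian and uniform initial laws, claim 1 verifies the coercivity hypothesis in the consistency and rate theorems of [2], on all hypothesis spaces at once. Claim 3 does the same for the multi-species systems of [3] when $d\ge2$. That restriction is needed: on the line, $K_{12}=\operatorname{sgn}$ and $K_{13}=-\operatorname{sgn}$ cancel if particles 2 and 3 stay to the right of particle 1.

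## VI. The Sharp Constant for Gaussian Data

For Gaussian data we can match the ceiling of Lemma 3 up to a factor independent of $N$. We first show that the flow couples any two particles only at order $1/N$, and then that such weak coupling cannot produce much cancellation.

Write $\Delta_jH$ for the change in a function $H$ on $\mathbb R^n$ when its $j$th particle is replaced by an arbitrary point of $\mathbb R^d$. Bounds on $\Delta_jH$ and $\Delta_j\Delta_kH$, for $j\ne k$, are uniform over configurations and replacements.

### A. The transported density

**Lemma 11** (Weak coupling). *Let $K^*\in C_c^3$. Let the $X_i(0)$ be i.i.d. with law $\nu=e^{-V}dx$, where $V\in C^3$ has bounded second and third derivatives. For $t\le T$, the law of $X(t)$ is $e^H\nu^{\otimes N}$, where*

$$
|\Delta_jH|\le\alpha,\qquad|\Delta_j\Delta_kH|\le\beta/N, \tag{5}
$$

*and $\alpha,\beta$ depend only on $K^*$, $V$ and $T$.*

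*Proof.* Put $y(s)=\Psi_s^{-1}(y)$, so that $\dot y=-b(y)$. The density of $X(s)$ at $y$ is $e^{-\sum_iV(y_i(s))}\det D\Psi_s^{-1}(y)$. Its logarithmic derivative in $s$ is $\sum_i\nabla V(y_i)\cdot b_i-\operatorname{div}b$, evaluated at $y(s)$. Since $K^*$ is odd, it follows that

$$
H(y)=\int_0^t\frac1N\sum_{i<l}w(y_i(s),y_l(s))\,ds, \tag{6}
$$

where

$$
w(u,v)=(\nabla V(u)-\nabla V(v))\cdot K^*(v-u)+2(\operatorname{div}K^*)(v-u).
$$

Although $\nabla V$ may be unbounded, it enters only through a difference at two points within interaction range. Thus $w$ and its first two derivatives are bounded.

Let $f(u,v)$ stand for either $w(u,v)$ or $K^*(v-u)$, and put $f_{il}=f(y_i(s),y_l(s))$. The constants below do not depend on $N$.

Set $a_1(s)=\max_{i\ne j}|\Delta_jy_i(s)|$. For $i\ne j$, only one term in the equation for $y_i$ involves particle $j$, so $a_1(s)\le C\int_0^s(a_1+N^{-1})$. Grönwall's inequality gives $a_1\le C/N$. Consequently $|\Delta_jf_{il}|\le C/N$ if $j\notin\{i,l\}$, and $|\Delta_jf_{il}|\le C$ otherwise. Summing in (6) proves the first bound in (5).

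Next set $a_2(s)=\max_{i\ne j,k}|\Delta_j\Delta_ky_i(s)|$. We have

$$
|\Delta_j\Delta_kf_{il}|\le
\begin{cases}
C&\text{if }\{i,l\}=\{j,k\},\\
C/N&\text{if }\{i,l\}\text{ contains exactly one of }j,k,\\
C(a_2+N^{-2})&\text{otherwise.}
\end{cases}
$$

In the second case, apply the first-difference bound for the index that is absent. In the third, call the four arguments of $f$ $u^{00},u^{10},u^{01},u^{11}$. Replacing $u^{11}$ by $u^{10}+u^{01}-u^{00}$ costs at most $Ca_2$. What remains is a second difference over a parallelogram with sides $O(1/N)$, which is $O(N^{-2})$.

The equation for $y_i$, $i\ne j,k$, now gives $a_2(s)\le C\int_0^s(a_2+N^{-2})$, so $a_2\le C/N^2$. The three cases occur for one pair, at most $2N$ pairs and at most $N^2$ pairs, respectively. Summing in (6) proves the second bound. ∎

### B. From weak coupling to coercivity

No smallness of $\alpha$ or $\beta$ is needed in the next lemma.

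**Lemma 12.** *Let $Y$ have law $e^H\nu^{\otimes N}$, where $H$ satisfies (5). Let $\xi_j=K(Y_j-Y_1)$ be square integrable, and put $F=\sum_{j\ge2}\xi_j$. Then*

$$
\sum_{j\ge2}\mathbb E|\xi_j|^2\le(1+e^{2\alpha+\beta})\,\mathbb E|F|^2 .
$$

*Proof.* We may assume that $K$ is bounded. Let $Y_{-j}$ denote all particles but the $j$th, and put $\eta_j=\xi_j-\mathbb E[\xi_j\mid Y_{-j}]$. For $k\ne j$, the force $\xi_k$ is a function of $Y_{-j}$. Hence

$$
\sum_j\mathbb E|\eta_j|^2=\mathbb E\Big[F\cdot\sum_j\eta_j\Big]. \tag{7}
$$

To see that the $\eta_j$ are almost orthogonal, condition on all particles except $j$ and $k$. By (5), the conditional density $q$ of $(Y_j,Y_k)$ satisfies

$$
q(u,v)\,q(u',v')\ge e^{-\beta/N}q(u,v')\,q(u',v).
$$

Integrating over $(u',v')$ gives $q\ge e^{-\beta/N}q_1\otimes q_2$, where $q_1,q_2$ are the marginals. So $q=(1-\rho)\,q_1\otimes q_2+\rho q'$, where $\rho=1-e^{-\beta/N}$ and $q'$ is a probability density with the same marginals.

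Still under this conditioning, let $\bar\xi_k$ be $\xi_k$ minus its mean, and put $g=\mathbb E[\bar\xi_k\mid Y_j]$. The mixture representation gives $\|g\|_{L^2}\le\rho\|\bar\xi_k\|_{L^2}$. Since $\eta_k=\bar\xi_k-g$, we obtain $\|g\|_{L^2}\le\frac\rho{1-\rho}\|\eta_k\|_{L^2}$. As $\eta_j$ is orthogonal to $\bar\xi_k$,

$$
|\mathbb E\,\eta_j\cdot\eta_k|=|\mathbb E\,\eta_j\cdot g|\le(e^{\beta/N}-1)\,\|\eta_j\|_{L^2}\|\eta_k\|_{L^2}.
$$

By Cauchy–Schwarz, the same bound holds without the conditioning. Since $1+N(e^{\beta/N}-1)\le e^\beta$, we have $\mathbb E|\sum_j\eta_j|^2\le e^\beta\sum_j\mathbb E|\eta_j|^2$. Cauchy–Schwarz in (7) then yields

$$
\sum_j\mathbb E|\eta_j|^2\le e^\beta\,\mathbb E|F|^2 . \tag{8}
$$

Now put $m=\int K(y-Y_1)\,\nu(dy)$ and $s=\int|K(y-Y_1)-m|^2\nu(dy)$. Given $Y_{-j}$, the law of $Y_j$ has a density in $[e^{-\alpha},e^\alpha]$ with respect to $\nu$. Therefore

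$$
\mathbb E|\xi_j-m|^2\le e^\alpha\,\mathbb Es\le e^{2\alpha}\,\mathbb E|\eta_j|^2 . \tag{9}
$$

Finally, the average of the $\xi_j$ minimizes their sum of squared deviations, so pointwise

$$
\sum_j|\xi_j|^2\le\sum_j|\xi_j-m|^2+\frac{|F|^2}{N-1}.
$$

Take expectations and apply (8) and (9). ∎

**Theorem 13** (Exact order in $N$). *Under the hypotheses of Lemma 11 there is $c_0=c_0(K^*,V,T)>0$ such that*

$$
\mathcal E_t(K)\ge c_0\,\frac{N-1}{N^2}\,\mathcal N_t(K)
$$

*for all $N\ge2$, all $t\le T$ and all $K$ with $\mathcal N_t(K)<\infty$. Hence, for any observation times,*

$$
c_0\,\frac{N-1}{N^2}\le c_*\le\frac{N-1}{N^2}.
$$

*The same holds for every nondegenerate exchangeable Gaussian $\mu_0$, with $c_0$ depending only on $K^*$, $T$ and $\Sigma=\frac12\operatorname{Cov}(X_1(0)-X_2(0))$.*

*Proof.* Lemmas 11 and 12 give the lower bound with $c_0=(1+e^{2\alpha+\beta})^{-1}$. Lemma 3 gives the upper bound. Under an exchangeable Gaussian law, the differences $X_j(0)-X_1(0)$ have the same joint law as for i.i.d. Gaussian particles with covariance $\Sigma$. These differences evolve autonomously and determine $\mathcal E_t$ and $\mathcal N_t$. ∎

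### C. Constants independent of the number of particles

It has also been suggested that on relevant hypothesis spaces the constant should not decay with $N$ at all [6]. For Gaussian data this holds at all times.

**Corollary 14.** *Let $K^*$ be bounded and Lipschitz, and let the $X_i(0)$ be i.i.d. from a fixed nondegenerate Gaussian law. Let $\mathcal H$ be a finite-dimensional space of continuous, compactly supported, odd forces. There is $c_{\mathcal H}>0$ such that $\mathcal E_t(K)\ge c_{\mathcal H}\mathcal N_t(K)$ for all $K\in\mathcal H$, $t\le T$ and $N\ge2$.*

*Proof.* Let $\bar X_i$ solve the mean-field equation

$$
\frac d{dt}\bar X_i=\int K^*(y-\bar X_i)\,u_t(dy),\qquad\bar X_i(0)=X_i(0),
$$

where $u_t$ is the law of $\bar X_i(t)$. The $\bar X_i$ are i.i.d. The standard coupling estimate for bounded Lipschitz interactions [14, Ch. I], whose proof does not use the noise, gives

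$$
\sup_{t\le T}\mathbb E|X_i(t)-\bar X_i(t)|\le CN^{-1/2}.
$$

The set $\mathcal S=\{K\in\mathcal H:\sup|K|=1\}$ is compact and uniformly equicontinuous. Hence, as $N\to\infty$, uniformly on $[0,T]\times\mathcal S$,

$$
\mathcal E_t(K)\longrightarrow Q_t(K)=\int\Big|\int K(y-x)\,u_t(dy)\Big|^2u_t(dx).
$$

The law $u_t$ is the image of a Gaussian under a homeomorphism, so it has full support. If $Q_t(K)=0$, then $K*u_t=0$ everywhere. The Fourier transform of $u_t$ is nonzero near the origin and that of $K$ is analytic, so $K=0$.

Thus the continuous function $Q$ has a positive minimum on $[0,T]\times\mathcal S$. Since $\mathcal N_t\le1$ on $\mathcal S$, the claim follows for large $N$. Theorem 10 covers the finitely many remaining values. ∎

**Remark 15.** Corollary 14 is false for uniform data. Take i.i.d. uniform particles on $[0,1]$, $K^*=0$, and $K(z)=\sin(2\pi z)\mathbf 1_{|z|\le1}$. The cross terms in Lemma 2 vanish, so $\mathcal E_t(K)/\mathcal N_t(K)=(N-1)/N^2$.

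## VII. Related Work

The coercivity condition was introduced by Bongini, Fornasier, Hansen and Maggioni [1]. Its use for learning from many trajectories, and the conjecture addressed here, are due to [2], [3], which verify it at the initial time for exchangeable Gaussian data. Initial-time results for second-order and multi-species systems appear in [4], [5], and minimax rates under coercivity in a regression model appear in [9]. To our knowledge, Theorems 10 and 13 are the first to establish the condition at positive times for general nonlinear deterministic systems.

A parallel literature treats systems driven by Brownian motion [6]. There, positivity of the cross term on finite-dimensional spaces has been proved for linear systems and certain stationary three-particle systems [7], and for a family of ergodic potentials at equilibrium or at large times [8]. These arguments rely on Gaussian laws or explicit stationary densities. They neither imply our results nor follow from them. Identifiability in the mean-field limit, which is governed by the form $Q_t$ above, is studied in [15].

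Our proofs use improved Poincaré inequalities [10], [11] and the Lyapunov method [13]. The passage from pairwise angles to a global bound in Lemma 12 is in the spirit of [16].

## VIII. Discussion: Scope of the Result

Regularity is sufficient for coercivity but not necessary. Both $\mathcal E_t$ and $\mathcal N_t$ are linear in $\mu_0$, so a finite mixture of coercive initial laws is coercive even if its support is disconnected.

Our constants depend on the horizon $T$. For forces that are only Lipschitz, the whole-space bound in Theorem 10 is exponentially small in $N$. For uniform data and forces with a Lipschitz gradient, we place $c_*$ between orders $N^{-3}$ and $N^{-1}$ without determining its exact order. Discontinuous forces and singular ones, such as the untruncated Lennard-Jones force, are not covered.

## IX. Conclusion

Coercivity survives every Lipschitz particle flow started from an exchangeable Gaussian or uniform law, with a constant independent of the number of observations. For Gaussian data and smooth finite-range forces it keeps its optimal order $1/N$. It can fail for generic independent initial data, so the exception anticipated in the conjecture does occur. The property that carries coercivity to later times is a scale on which the density is nearly constant and the support is well connected.
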